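\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\def\bx{{\mathbf x}}
\def\bv{{\mathbf v}}
\def\bw{{\mathbf w}}
\def\be{{\mathbf e}}
\def\bm{{\mathbf m}}
\def\cV{{\mathcal V}}
\def\cK{{\mathcal K}}
\def\cH{{\mathcal H}}
\def\cE{{\mathcal E}}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Mean-time path planning over large forecast ensembles:\\ smoothness and computational cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vehicle facing $n$ conflicting forecasts of a time-dependent ocean current may commit to the path with the least mean travel time. We study the cost of finding such a path, globally, to accuracy $\epsilon$. The vehicle moves in the plane without obstacles. The currents are uniformly slower than the vehicle and uniformly bounded in the H\"older class $C^\alpha$, where $\alpha\in[1,2]$ is rational, $\alpha=1$ means Lipschitz, and $\alpha=2$ means $C^{1,1}$. We give deterministic algorithms whose cost is linear in $n$, up to logarithms. For $\alpha=2$ the cost is polynomial in $1/\epsilon$. For $\alpha<2$ it is $n\exp(\epsilon^{-\beta+o(1)})$, where
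\[
\frac1\beta=\frac{2\alpha}{2-\alpha}+\alpha\min\Big\{\alpha-\frac12,\,1\Big\};
\]
in particular, $\beta=2/5$ for Lipschitz currents. For each $\alpha<2$, no algorithm is polynomial in $n$ and $1/\epsilon$ unless P $=$ NP, and under the Exponential Time Hypothesis no algorithm polynomial in $n$ has a smaller exponent $\beta$. Both lower bounds hold for weak, incompressible, equally likely currents.
\end{abstract}

\section{Introduction}

The route of an underwater vehicle is planned from an ocean forecast, and forecasts usually come as ensembles whose members disagree. Valyou, Brandman and Lee~\cite{VBL} proposed to choose one geometric path, to follow it at full speed in whichever current occurs, and to minimize the travel time averaged over the ensemble. Their examples have at most five members. Whether the model can be used with large ensembles depends on a basic question: how expensive is it to find a globally optimal path?

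For one forecast, it is always best to reach an intermediate point as early as possible. The arrival time then solves a Hamilton-Jacobi equation in physical space, and fast grid methods apply~\cite{Tsitsiklis,KOQ}. The approach of~\cite{VBL} is to apply dynamic programming in the same way to the mean arrival time, which leads to a system of $n+1$ equations in the plane. When the currents depend on time, however, the remaining travel time depends on all $n$ arrival times, and the best mean so far need not give the best mean at the end. Adding these $n$ clocks to the state restores dynamic programming, but a grid for that state has size exponential in $n$.

This difficulty is well known on networks~\cite{Hall}. Exact algorithms there keep sets of undominated paths, which can be exponentially large~\cite{WFL,MHM,HG}. In the continuous setting, global optimization and stability of routes have been analyzed for a single steady flow~\cite{BDW,BJW,HKY}. Work on ensemble optimal control provides existence and approximation by finite ensembles~\cite{Scagliotti}, sampling rates~\cite{MM}, and scalable local optimization~\cite{LGV}. We know of no earlier method for the problem of~\cite{VBL} that guarantees global accuracy $\epsilon$ at a cost polynomial in $n$ and $1/\epsilon$. The elementary ways to obtain a guarantee are a grid on the clocks, at cost $\epsilon^{-O(n)}$, and a search over heading sequences, at a cost exponential in a power of $1/\epsilon$.

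In this paper, we show that the ensemble size need only enter the cost linearly, and that the dependence on $\epsilon$ is then governed by the smoothness of the currents. For planar currents that are uniformly slower than the vehicle and bounded in $C^{1,1}$, the problem is solvable in polynomial time. For H\"older classes between Lipschitz and $C^{1,1}$, we obtain a stretched exponential cost, and we prove that its exponent is optimal under the Exponential Time Hypothesis. The formula for the exponent changes at smoothness $3/2$, because a different mechanism becomes the source of difficulty. The constants depend on the bounds on the currents and may be large; we make no claim about practical running times.

Our algorithms rest on three facts. First, a few waypoints confine an optimal path to a thin tube. Second, inside the tube the $n$ clocks have an approximate description whose length does not depend on $n$. Third, two partial paths with nearby clocks can be compared through a suitably weighted mean. Several tools are borrowed. The use of waypoints goes back to broken geodesics~\cite{Milnor} and multiple shooting~\cite{BP}. The short descriptions use Maurey's empirical method~\cite{Pisier}, in the form of a randomized Euler scheme~\cite{JN}. Merging nearby states is standard in tree-based dynamic programming~\cite{AFS}, and encoding truth assignments by paths goes back to~\cite{CR}.

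Section~\ref{sec:2} states the problem and the main theorems and derives the optimality system. Section~\ref{sec:3} presents and analyzes the algorithms. Section~\ref{sec:4} constructs two families of hard ensembles, which prove the lower bounds. Section~\ref{sec:5} concludes.

\section{Governing System}\label{sec:2}

\subsection{Transport Model}

We write $\bx=(x,y)$ and choose units so that the maximum speed through the water is $1$, the starting point is $\bx_S=(0,0)$, and the target is $\bx_E=(2,0)$. Fix $0<\kappa<1$, $K>0$, and a rational $\alpha\in[1,2]$. Let $\cV_\alpha$ be the class of $K$-Lipschitz currents $\bv:\mathbb R^2\times\mathbb R\to\mathbb R^2$ with $|\bv|\le\kappa$ which, if $\alpha>1$, also satisfy
\[
|D\bv(\bx,t)-D\bv(\tilde\bx,\tilde t)|\le K\,|(\bx,t)-(\tilde\bx,\tilde t)|^{\alpha-1}.
\]
Here $D$ is the derivative in space and time. The letters $c,C$ denote positive constants that depend only on $\alpha,\kappa,K$. They never depend on the ensemble size or on the weights.

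The largest ground speed in the unit direction $\be$ is $\bv\cdot\be+\sqrt{1-(\bv\cdot\be^\perp)^2}$. Its reciprocal is $f(\bv,\be)$, where
\[
f(\bv,\bw)=\frac{\sqrt{(\bv\cdot\bw)^2+(1-|\bv|^2)|\bw|^2}-\bv\cdot\bw}{1-|\bv|^2}
\]
is the Randers norm of Zermelo navigation~\cite{BRS}. We have $|\bw|/2\le f\le|\bw|/(1-\kappa)$. As a function of $\bw$, $f$ is a linear function plus an elliptic norm of bounded eccentricity. Therefore $f_{\bw\bw}$ annihilates $\bw$, its other eigenvalue lies between $c/|\bw|$ and $C/|\bw|$, and
\begin{equation}\label{eq:mono}
\big(f_\bw(\bv,\be)-f_\bw(\bv,\tilde\be)\big)\cdot(\be-\tilde\be)\ge c\,|\be-\tilde\be|^2
\quad\text{for unit vectors }\be,\tilde\be.
\end{equation}

\subsection{Mean Reachability Time and Main Results}

An ensemble consists of currents $\bv_1,\dots,\bv_n\in\cV_\alpha$ and rational weights $p_i>0$ with sum $1$. For quantities indexed by the members we write
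\[
\av a=\sum_ip_ia_i,\qquad \|a\|=\av{a^2}^{1/2},
\]
and all operations on such quantities are taken member by member. Put $F_i(\bx,t,\bw)=f(\bv_i(\bx,t),\bw)$. Along a Lipschitz path $\gamma:[0,1]\to\mathbb R^2$ starting at $\bx_S$, the \emph{clock} of member $i$ solves
\begin{equation}\label{eq:clock}
T_i'(r)=F_i\big(\gamma(r),T_i(r),\gamma'(r)\big),\qquad T_i(0)=0.
\end{equation}
The final value does not depend on the parametrization. The minimal mean reachability time of~\cite{VBL} is
\[
u=\min\big\{\av{T(1)}:\ \gamma(0)=\bx_S,\ \gamma(1)=\bx_E\big\}.
\]

An \emph{$\epsilon$-solution} is a path with mean time at most $u+\epsilon$, together with a number within $\epsilon$ of $u$. Algorithms are deterministic. They receive the weights and $\epsilon\in(0,1/2]$, and they may request any number of digits of any $\bv_i$ at a rational point. Cost is the number of bit operations, including the digits read. We suppress factors polynomial in $\log n$ and in the number of digits of a weight. For $\alpha<2$, define
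\begin{equation}\label{eq:beta}
\beta=\beta(\alpha)=\left(\frac{2\alpha}{2-\alpha}+\alpha\min\Big\{\alpha-\frac12,\,1\Big\}\right)^{-1}.
\end{equation}
Thus $\beta(1)=2/5$, $\beta(3/2)=2/15$, and $\beta(\alpha)\to0$ as $\alpha\to2$.

\begin{theorem}\label{thm:upper}
There is an algorithm that computes an $\epsilon$-solution for every ensemble in $\cV_\alpha$ at cost at most
\[
n\,\epsilon^{-C}\quad\text{if }\alpha=2,\qquad\qquad
n\exp\big(C\epsilon^{-\beta}\log^3(1/\epsilon)\big)\quad\text{if }1\le\alpha<2.
\]
\end{theorem}

The Exponential Time Hypothesis (ETH) is equivalent to the statement that satisfiability of 3-CNF formulas with $M$ clauses cannot be decided in time $2^{o(M)}$~\cite{IPZ}.

\begin{theorem}\label{thm:lower}
Let $1\le\alpha<2$. Consider algorithms that compute $u$ to within $\epsilon$ for all equally weighted ensembles of divergence-free currents in $\cV_\alpha$.
\begin{enumerate}
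\item[(a)] Unless $\mathrm P=\mathrm{NP}$, none has cost polynomial in $n$ and $1/\epsilon$.
\item[(b)] Under ETH, none has cost $n^{O(1)}\exp(O(\epsilon^{-\beta'}))$ with $\beta'<\beta$.
\end{enumerate}
\end{theorem}

\begin{remark}
Let $\alpha<2$ and assume $\mathrm P\ne\mathrm{NP}$. By Theorem~\ref{thm:lower}, a scheme with mesh size $\Delta x$ and cost polynomial in $n$ and $1/\Delta x$ cannot have error $O(\Delta x^c)$, $c>0$, uniformly over ensembles in $\cV_\alpha$. This applies to discretizations of the system in~\cite{VBL} and of any modification of it. We do not use that system below.
\end{remark}

\subsection{Optimality System}

For $C^2$ currents and a path $\gamma$ with speed in $[1,2L]$, where $L=4/(1-\kappa)$, define
\begin{equation}\label{eq:K}
\lambda(r)=\exp\int_r^1F_t,\qquad
P=F_\bx+F_tF_\bw-F_{\bw\bx}\gamma'-FF_{\bw t},\qquad
\cK[\gamma]=\frac{\av{\lambda P}}{\av{\lambda\operatorname{tr}F_{\bw\bw}}}.
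\end{equation}
For member $i$, the function $F_i$ and its derivatives are evaluated at $(\gamma,T_i,\gamma')$. The \emph{sensitivity} $\lambda_i(r)$ is the derivative of $T_i(1)$ with respect to a delay incurred at $r$. Only first derivatives of the currents occur in \eqref{eq:K}. Hence $c\le\lambda_i\le C$ and $|\cK[\gamma]|\le\Lambda$ for a constant $\Lambda=\Lambda(\kappa,K)$.

\begin{proposition}\label{prop:EL}
There is an optimal path $\gamma^*$ with constant speed in $[2,L]$ and $|\gamma^{*\prime\prime}|\le\Lambda$. If the currents are $C^2$, it satisfies $\gamma^{*\prime\prime}=\cK[\gamma^*]$.
\end{proposition}

\begin{proof}
First let the currents be $C^2$. A path longer than $L$ is slower than the straight segment. So we may take a minimizing sequence whose paths and clocks are uniformly Lipschitz and converge uniformly, to $\gamma$ and $\tilde T$. Convexity in $\bw$ gives $\tilde T_i'\ge F_i(\gamma,\tilde T_i,\gamma')$. By scalar comparison, the clocks of $\gamma$ are at most $\tilde T_i$. Thus $\gamma$ is optimal, and we give it constant speed.

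The first variation of the mean time in a direction $z$ is $\int_0^1\av{\lambda(F_\bx\cdot z+F_\bw\cdot z')}\,dr$. It vanishes when $z(0)=z(1)=0$, so $\av{\lambda F_\bw}$ agrees almost everywhere with a Lipschitz function whose derivative is $\av{\lambda F_\bx}$. Subtract its values at $r$ and $\tilde r$ and take the scalar product with $\gamma'(r)-\gamma'(\tilde r)$. By \eqref{eq:mono}, $\gamma'$ is Lipschitz. We can now differentiate, using $\lambda'=-F_t\lambda$ and $T'=F$, to get $\av{\lambda F_{\bw\bw}}\gamma''=\av{\lambda P}$. Since $\gamma''\perp\gamma'$, we have $F_{\bw\bw}\gamma''=(\operatorname{tr}F_{\bw\bw})\gamma''$, and so $\gamma''=\cK[\gamma]$.

For general currents, mollify them and apply the Arzel\`a-Ascoli theorem to the optimal paths. The limit is optimal because, on paths of bounded length, changing the currents by $\delta$ changes the clocks by at most $C\delta$.
\end{proof}

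\subsection{Comparison of Nearby Paths}

Call a $C^{1,1}$ path from $\bx_S$ to $\bx_E$ \emph{regular} if its speed lies in $[1,2L]$ and its acceleration is at most $\Lambda_1$. The constant $\Lambda_1\ge\Lambda$ depends only on $\Lambda$ and is fixed in Section~\ref{sec:way}. Bars denote evaluation along a regular path $\bar\gamma$.

\begin{proposition}\label{prop:comp}
Let the currents be $C^2$, let $\bar\gamma$ be regular, and let $\gamma=\bar\gamma+z$ with $z(0)=0$ and $|z'|\le1/2$. For each member, put $\Theta=T-\bar T$ and $U=\bar\lambda\,(\Theta-\bar F_\bw\cdot z)$. Then
\begin{equation}\label{eq:U}
U'=\bar\lambda\,\big[(\bar P-\bar F_{\bw\bw}\bar\gamma'')\cdot z+R(r,z,z',\Theta)\big],
\end{equation}
where $R$ is $C$-Lipschitz in $\Theta$ and, with $d=|z|+|\Theta|$,
\begin{equation}\label{eq:R}
|R|\le C\big(\min\{d,d^\alpha\}+d\,|z'|+|z'|^2\big).
\end{equation}
Moreover, $|\Theta|\le C(\|z\|_\infty+\|z'\|_\infty^2)$.
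\end{proposition}

\begin{proof}
Let
\[
R=F(\bar\gamma+z,\bar T+\Theta,\bar\gamma'+z')-\bar F-\bar F_\bx\cdot z-\bar F_t\Theta-\bar F_\bw\cdot z'.
\]
Taylor's formula gives \eqref{eq:R}. Differentiating $U$ and using $(\bar F_\bw)'=\bar F_{\bw\bx}\bar\gamma'+\bar F\bar F_{\bw t}+\bar F_{\bw\bw}\bar\gamma''$ gives \eqref{eq:U}. In particular $|U'|\le C(|U|+|z|+|z'|^2)$, and the last claim follows from Gronwall's inequality.
\end{proof}

\section{Numerical Approximation}\label{sec:3}

In this section, we prove Theorem~\ref{thm:upper}. It is enough to reach accuracy $C\epsilon$ for small $\epsilon$. We first convolve the currents with a nonnegative $C^2$ piecewise polynomial kernel of mass $1$ and width $\epsilon$. They stay in $\cV_\alpha$, their second derivatives become $O(1/\epsilon)$, and the clocks of paths of bounded length change by $O(\epsilon)$. From now on $u$ and $\gamma^*$ refer to the mollified ensemble. By Riemann sums and Euler's method, the clocks and the quantities in \eqref{eq:K} can be computed along the piecewise polynomial paths used below. For accuracy $\delta$, the cost is $n$ times a polynomial in $1/\epsilon$, $1/\delta$ and the size of the path's description.

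\subsection{Waypoint Iteration}\label{sec:way}

For an integer $N$, put
\[
\ell=1/N,\qquad h=\ell^{2/(2-\alpha)}\ \text{ if }\alpha<2,\qquad h=0\ \text{ if }\alpha=2,
\]
so that $(h/\ell)^2=h^\alpha$ and $h\le\ell^2$. A detour of width $h$ and length $\ell$ costs about as much as the variation of the current across it can repay. Let
\[
\|z\|_\ell=\max\{\ell^{-2}\|z\|_\infty,\ \ell^{-1}\|z'\|_\infty,\ \|z''\|_\infty\}.
\]

\begin{proposition}\label{prop:way}
There is a constant $N_0$ with the following property. For $N\ge N_0$ and $0<\eta\le1$, one can list at most $(N/\eta)^{CN}$ regular paths, one of which satisfies
\[
\|\bar\gamma-\gamma^*\|_\ell\le C(\eta+h/\ell^2).
\]
The cost is at most $n\,\epsilon^{-C}(N/\eta)^{CN}$.
\end{proposition}

\begin{proof}
Enumerate all guesses, on a grid of accuracy $\eta\ell^2$, for the positions and velocities of $\gamma^*$ at $r=0,\ell,\dots,1$. Use the exact positions at the two ends. Given a guess and a bounded function $g$, let $\cH[g]$ be the $C^1$ path that has the guessed data and for which $\cH[g]''-g$ is affine between consecutive waypoints. It is found by integrating $g$ twice and adding a Hermite cubic on each interval. For a correct guess, rescaling each interval to unit length gives
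\begin{equation}\label{eq:H}
\|\cH[g]-\gamma^*\|_\ell\le C\big(\|g-\gamma^{*\prime\prime}\|_\infty+\eta\big)
\end{equation}
with an absolute constant. Put $\gamma_0=\cH[0]$ and $\gamma_{k+1}=\cH[g_k]$, where $g_k$ is piecewise constant and within $\eta$ of $\cK[\gamma_k]$. Abandon the guess if an iterate is not regular. For a regular path, $\cK[\gamma_k]$ is $C/\epsilon$-Lipschitz in $r$, so each step costs $n$ times a polynomial in $N,1/\eta,1/\epsilon$.

Consider a correct guess and put $d_k=\|\gamma_k-\gamma^*\|_\ell$. As long as the speeds lie in $[1,2L]$, we have $|g_k|\le\Lambda+1$, and \eqref{eq:H} bounds $d_0$ and $d_{k+1}$ by a constant $C_0=C_0(\Lambda)$. Set $\Lambda_1=\Lambda+C_0$ and require $C_0\ell\le1/2$. By induction, all iterates are regular.

Proposition~\ref{prop:comp}, with reference path $\gamma^*$, shows that the clocks of $\gamma_k$ and $\gamma^*$ differ by at most $C\ell^2d_k$. The functions $F_t$, $P$ and $F_{\bw\bw}$ are H\"older of order $\alpha-1$ in $(\bx,t)$ and Lipschitz in $\bw$. (H\"older of order $0$ means bounded.) Hence \eqref{eq:K}, \eqref{eq:H} and $\gamma^{*\prime\prime}=\cK[\gamma^*]$ give
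\[
d_{k+1}\le C(\ell^2d_k)^{\alpha-1}+C\ell d_k+C\eta .
\]
If $\alpha<2$, Young's inequality bounds the first term by $d_k/4+C\ell^{2(\alpha-1)/(2-\alpha)}=d_k/4+Ch/\ell^2$. If $\alpha=2$, that term is at most $d_k/4$ when $N_0$ is large. In both cases, for large $N_0$,
\[
d_{k+1}\le d_k/2+C(\eta+h/\ell^2).
\]
We list the path obtained from each guess after $\lceil\log_2(1/\eta)\rceil$ iterations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper} for $\alpha=2$]
Take $N=N_0$ and $\eta=\epsilon$. By Proposition~\ref{prop:comp}, one of the $\epsilon^{-C}$ listed paths has mean time at most $u+C\epsilon$. Evaluate all of them to accuracy $\epsilon$ and return the best.
\end{proof}

\subsection{Short Descriptions of the Clocks}

For the rest of this section, $\alpha<2$. Choose $N\ge N_0$ of the order of $(\epsilon^{-1}\log^2(1/\epsilon))^\beta$, and put
\[
\tau=\ell^{\alpha-1/2}h,\qquad \mu=h^{\alpha-1}\ell^{1/2}+\tau^{\alpha-1}.
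\]
These are the accuracies to which we will resolve the clocks and the sensitivities. By \eqref{eq:beta},
\begin{equation}\label{eq:product}
\tau\mu=h^\alpha\big(\ell^\alpha+\ell^{\alpha(\alpha-1/2)}\big)\le2\ell^{1/\beta}\le C\epsilon/\log^2N .
\end{equation}
Let $J\le N^C$ be a power of two such that $\rho=1/J\le\min\{\epsilon,\tau\}$.

Fix a regular path $\bar\gamma$. A \emph{lattice path} is a path $\bar\gamma+z$ on an interval $[0,j\rho]$, $j\le J$, such that $z(0)=0$, $z$ is affine between consecutive multiples of $\rho$, its values at these multiples lie in $\rho^2\mathbb Z^2$, and
\begin{equation}\label{eq:tube}
|z|\le C_1h,\qquad |z'|\le C_1h/\ell .
\end{equation}
Lattice paths are the paths of a layered graph with at most $N^C$ nodes $(j,z(j\rho))$.

Apply Proposition~\ref{prop:way} with $\eta$ of order $h/\ell^2$. For the good path $\bar\gamma$ on the list, round the values of $\gamma^*-\bar\gamma$ to $\rho^2\mathbb Z^2$ and interpolate. This changes the velocity by $O(\rho)$. If the constant $C_1$ is large enough, we obtain a lattice path $\gamma^\circ$ ending at $\bx_E$ with
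\begin{equation}\label{eq:circ}
\av{T^\circ(1)}\le u+C\epsilon .
\end{equation}

\begin{proposition}\label{prop:code}
Fix a regular path $\bar\gamma$.
\begin{enumerate}
\item[(a)] Let $a<b$ be multiples of $\rho$ in $[0,1]$. The lattice paths on $[0,b]$ with a given restriction to $[0,a]$ and a given endpoint can be divided into at most $N^{CN}$ classes, such that $\|T(b)-\tilde T(b)\|\le C(b-a)\tau$ for any two paths in one class.
\item[(b)] At cost $nN^{CN}$, one can list at most $N^{CN}$ functions $\hat\lambda:\{0,\rho,\dots,1\}\to[0,C]^n$ with the following property. For every lattice path on $[0,1]$, some listed function satisfies $\max_j\|\hat\lambda(j\rho)-\lambda(j\rho)\|\le C\mu$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:tube} and Proposition~\ref{prop:comp}, every member has $|\Theta|\le Ch$ and $|R|\le Ch^\alpha$. Write \eqref{eq:U} as
\[
U_i'=E_i(r)\cdot\zeta(r)+\bar\lambda_iR_i,\qquad
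E_i=\bar\lambda_i\big(\bar P_i,-(\bar F_i)_{\bw\bw}\big),\qquad \zeta=(z,\bar\gamma''\otimes z).
\]
The vector $\zeta\in\mathbb R^6$ is common to all members, and $|\zeta|\le Ch$. The coefficients satisfy $|E_i(r)-E_i(\tilde r)|\le C|r-\tilde r|^{\alpha-1}$.

Divide $[a,b]$ into $N$ intervals $I_k=[a_{k-1},a_k]$ of length $\Delta=(b-a)\ell$. On $I_k$ we have
\begin{equation}\label{eq:split}
U'=E(a_{k-1})\cdot\zeta+g,\qquad g=\big(E(r)-E(a_{k-1})\big)\cdot\zeta+\bar\lambda R,\qquad |g_i|\le C\ell^{\alpha-1}h .
\end{equation}
Also put $g^\dagger=F_t(\gamma,T,\gamma')-\bar F_t$. Then $|g_i^\dagger|\le C(h^{\alpha-1}+h/\ell)\le Ch^{\alpha-1}$.

\emph{Sampling.} Choose $r_k\in I_k$ independently and uniformly. The vectors $\int_{I_k}g-\Delta g(r_k)$ are independent, have mean zero, and have norm at most $C\Delta\ell^{\alpha-1}h$. The norm $\|\cdot\|$ comes from an inner product. By Doob's inequality, the largest norm of a partial sum therefore has root mean square at most $C\sqrt N\Delta\ell^{\alpha-1}h=C(b-a)\tau$. The same argument applies to $g^\dagger$. Hence each path admits points $r_k$ such that, for all $k$,
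\begin{equation}\label{eq:quad}
\Big\|\int_a^{a_k}g-\Delta\sum_{l\le k}g(r_l)\Big\|\le C(b-a)\tau,\qquad
\Big\|\int_a^{a_k}g^\dagger-\Delta\sum_{l\le k}g^\dagger(r_l)\Big\|\le Ch^{\alpha-1}\ell^{1/2}.
\end{equation}
The \emph{code} of the path consists of the $O(N)$ bounded numbers
\[
r_k,\quad z(r_k),\quad z'(r_k),\quad \zeta(r_k),\quad
\bm_k=\int_{I_k}\zeta,\quad \tilde\bm_k=\int_{a_{k-1}}^{r_k}\zeta\qquad(1\le k\le N).
\]

\emph{Decoding.} Starting from $\hat U_0=U(a)$, define
\begin{align*}
\hat\Theta_k&=\bar F_\bw(r_k)\cdot z(r_k)+\big(\hat U_{k-1}+E(a_{k-1})\cdot\tilde\bm_k\big)/\bar\lambda(r_k),\\
\hat U_k&=\hat U_{k-1}+E(a_{k-1})\cdot\bm_k+\Delta\,\hat g_k .
\end{align*}
Here $\hat g_k$ is the expression for $g(r_k)$ with $\hat\Theta_k$ in place of $\Theta(r_k)$. The recursion uses nothing about the path except its code and $U(a)$. Let $d_k=\|\hat U_k-U(a_k)\|$. By \eqref{eq:split} and $\Delta\ell^{\alpha-1}h\le(b-a)\tau$,
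\[
\|\hat\Theta_k-\Theta(r_k)\|\le C\big(d_{k-1}+(b-a)\tau\big).
\]
Since $R$ is Lipschitz in $\Theta$, \eqref{eq:quad} gives $d_k\le C(b-a)\tau+C\Delta\sum_{l<k}d_l$. The discrete Gronwall inequality yields
\begin{equation}\label{eq:decoded}
d_k+\|\hat\Theta_k-\Theta(r_k)\|\le C(b-a)\tau .
\end{equation}

When $[a,b]=[0,1]$, define $\hat g_k^\dagger$ from $g^\dagger(r_k)$ by the same substitution, and put
\[
\hat\lambda(r)=\bar\lambda(r)\exp\Big(\Delta\sum_{k:\,a_k>r}\hat g_k^\dagger\Big).
\]
Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\big\||w|^{\alpha-1}\big\|\le\|w\|^{\alpha-1}\qquad(w\in\mathbb R^n).
\end{equation}
With \eqref{eq:decoded}, this shows that $\|\hat g_k^\dagger-g^\dagger(r_k)\|\le C\tau^{\alpha-1}$. Now $\lambda(r)=\bar\lambda(r)\exp\int_r^1g^\dagger$, all exponents are bounded, and a part of one interval $I_k$ contributes at most $C\ell h^{\alpha-1}$. Thus \eqref{eq:quad} gives $\|\hat\lambda(r)-\lambda(r)\|\le C\mu$.

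\emph{Counting.} The second derivatives of the currents are $O(1/\epsilon)\le N^C$, and each decoding step is $(1+C\Delta)$-Lipschitz in $\hat U_{k-1}$. So the decoded quantities are $N^C$-Lipschitz functions of the code. Rounding its entries to $C\log N$ binary digits changes them by at most $\rho\tau$, which preserves the estimates. There are at most $N^{CN}$ rounded codes. They define the classes in (a), because two paths with a common endpoint satisfy $T(b)-\tilde T(b)=(U(b)-\tilde U(b))/\bar\lambda(b)$. For (b), we have $U(0)=0$, and we decode every rounded code whose entries obey the bounds above.
\end{proof}

\subsection{Weighted Sweeping}

Algorithm~\ref{alg:sweep} sweeps once through the layered graph and keeps several paths at each node. Among paths with nearby clocks, it prefers the smallest value of $\av{\hat\lambda T}$. Let $2^{\nu(j)}$ be the largest power of two dividing $j$. The tolerance in layer $j$ is
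\[
\delta_j=C_2\,\tau\rho\,2^{\nu(j)},\qquad\text{so that}\qquad \sum_{j=1}^J\delta_j\le C\tau\log N .
\]
The constant $C_2$ exceeds the constant of Proposition~\ref{prop:code}(a) by more than $2$.

\begin{algorithm}[ht]
\caption{Weighted sweep for given $\bar\gamma$ and $\hat\lambda$}\label{alg:sweep}
\begin{algorithmic}
\State Retain the trivial path in layer $0$.
\For{$j=1,\dots,J$}
\State Extend every path retained in layer $j-1$ along every edge.
\State Compute each clock of each extension to accuracy $\rho^2$.
\For{each node in layer $j$}
\State Examine the paths ending there in increasing order of $\av{\hat\lambda(j\rho)\,T}$.
\State Retain a path unless $\|T-\tilde T\|\le\delta_j$ for a path already retained there.
\EndFor
\EndFor
\State Return the paths retained in layer $J$ that end at $\bx_E$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:sweep}
Algorithm~\ref{alg:sweep} costs at most $n\exp(CN\log^2N)$. Let $\gamma^\circ$ be a lattice path on $[0,1]$ ending at $\bx_E$, and suppose that $\max_j\|\hat\lambda(j\rho)-\lambda^\circ(j\rho)\|\le C\mu$. Then some returned path has mean time at most $\av{T^\circ(1)}+C\epsilon$.
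\end{proposition}

\begin{proof}
Let $n_j$ be the number of paths retained in layer $j$, and put $j^-=j-2^{\nu(j)}$. Each such path extends a path retained in layer $j^-$. Apply Proposition~\ref{prop:code}(a) to $[j^-\rho,j\rho]$. By the choice of $C_2$, at most one path is retained for each initial part, endpoint and class. Thus $n_j\le N^{CN}n_{j^-}$. Passing from $j$ to $j^-$ removes one nonzero binary digit, and $j$ has at most $C\log N$ of these. Hence $n_j\le\exp(CN\log^2N)$, which gives the cost.

To bound the error, we construct retained paths $\gamma^j$ ending at the nodes of $\gamma^\circ$. Extend $\gamma^{j-1}$ by the $j$-th edge of $\gamma^\circ$, and call the final clocks of this extension $\tilde T^j$. Let $\gamma^j$ be the extension if it is retained, and otherwise the path that caused its removal. The final clocks $T^j$ of $\gamma^j$ satisfy
\begin{equation}\label{eq:merge}
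\|T^j-\tilde T^j\|\le2\delta_j,\qquad \av{\hat\lambda(j\rho)(T^j-\tilde T^j)}\le C\rho^2 .
\end{equation}
Following a common edge multiplies a difference of clocks by at most $e^{C\rho}$. So $T^j$ and $\tilde T^j$ both lie within $C\tau\log N$ of $T^\circ(j\rho)$.

Let $\Phi_i^j(t)$ be the arrival time of member $i$ if it leaves $\gamma^\circ(j\rho)$ at time $t$ and follows $\gamma^\circ$. Its derivative is the exponential of the integral of $F_t$ along that trip. The derivative is therefore H\"older of order $\alpha-1$ in $t$, and it equals $\lambda_i^\circ(j\rho)$ at $t=T_i^\circ(j\rho)$. By the mean value theorem and \eqref{eq:jensen},
\[
\Phi^j(T^j)-\Phi^j(\tilde T^j)=\lambda^j\,(T^j-\tilde T^j)
\]
for a vector $\lambda^j$ with $\|\lambda^j-\hat\lambda(j\rho)\|\le C\mu+C(\tau\log N)^{\alpha-1}\le C\mu\log N$. Since $\Phi^j(\tilde T^j)=\Phi^{j-1}(T^{j-1})$, \eqref{eq:merge} gives
\[
\av{\Phi^j(T^j)}-\av{\Phi^{j-1}(T^{j-1})}\le C\delta_j\,\mu\log N+C\rho^2 .
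\]
The left sides sum to $\av{T^J}-\av{T^\circ(1)}$. The right sides sum to at most $C\tau\mu\log^2N+C\rho$, which is $O(\epsilon)$ by \eqref{eq:product}.
\end{proof}

\subsection{Overall Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper} for $\alpha<2$]
Run Algorithm~\ref{alg:sweep} for every $\bar\gamma$ listed by Proposition~\ref{prop:way} and every corresponding $\hat\lambda$ listed by Proposition~\ref{prop:code}(b). Output the returned path with the least computed mean time, together with that time. All returned paths join $\bx_S$ to $\bx_E$. By \eqref{eq:circ} and Proposition~\ref{prop:sweep}, one of them has mean time at most $u+C\epsilon$. The total cost is $n\exp(CN\log^2N)$. Since $2\beta<1$, we have $N\log^2N\le C\epsilon^{-\beta}\log^3(1/\epsilon)$.
\end{proof}

\section{Hard Examples}\label{sec:4}

In this section, we prove Theorem~\ref{thm:lower}. Example~1 covers $1\le\alpha\le3/2$, and Example~2 covers $3/2<\alpha<2$. In both, the first half of the trip offers $N$ choices between a left and a right detour, and these choices are written into the clocks. The second half reads the clocks. In Example~1 it rewards the members that arrive in time to ride a moving eddy. In Example~2 it offers $N$ further choices, whose rewards depend on the clocks.

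\subsection{Encoding a Formula}

We use the following consequence of the quasilinear PCP theorem~\cite{Dinur} and degree reduction~\cite{PY}. There are a constant $g_0>0$ and a polynomial-time map from 3-CNF formulas with $M_0$ clauses to 3-CNF formulas with $M\le M_0(\log M_0)^{O(1)}$ clauses, in which each variable occurs a bounded number of times, with these properties. Satisfiable formulas remain satisfiable. If the input is unsatisfiable, every assignment violates at least $g_0M$ clauses of the output.

Fix an output formula and put $N=5M$. Represent true by $+1$ and false by $-1$, so that a literal is $\pm\sigma_j$. To each clause $l_1\vee l_2\vee l_3$ we attach affine forms.
\begin{itemize}
\item In Example~1, we attach $l_1+l_2+l_3+\sigma'+\sigma''-1$, with two new sign variables $\sigma',\sigma''$. This form can be made zero if the clause is satisfied. Otherwise its absolute value is at least $2$.
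\item In Example~2, we attach the five forms
\[
l_1+l_2+l_3-1,\quad l_1+l_2+l_3+3,\quad l_1-l_2,\quad l_2-l_3,\quad l_1-l_3 .
\]
Their absolute values sum to $8$ if the clause is satisfied and to $4$ otherwise.
\end{itemize}
After padding with zero forms and unused variables, we have $N$ forms $q_1,\dots,q_N$ on $\mathbb R^N$.

Let $\chi_1,\dots,\chi_N$ be four-wise independent unbiased signs on $n\le(2N)^4$ equally likely points $i$. For instance, take one bit of each value of a random polynomial of degree at most three over a field of order $2^k\in[N,2N)$. These points index the ensemble. For $\xi\in\mathbb R^N$, define $Z_i$ and $a_{ij}$ by
\[
Z_i(\xi)=N^{-1/2}\sum_k\chi_k(i)q_k(\xi)=Z_i(0)+N^{-1/2}\sum_ja_{ij}\xi_j .
\]
The $a_{ij}$ are bounded and have mean zero over $i$. By four-wise independence,
\begin{equation}\label{eq:moments}
\av{Z}=0,\qquad \av{Z^2}=\frac1N\sum_kq_k(\xi)^2,\qquad \av{Z^4}\le3\av{Z^2}^2 .
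\end{equation}

\subsection{Construction of the Currents}

Let $\theta>0$ be a small rational number. In this section, constants are independent of $\theta$ and $N$, and $o(1)$ refers to $N\to\infty$ with $\theta$ fixed. We use the scales of Section~\ref{sec:3}, reduced by constant factors:
\[
\ell=1/N,\qquad h=(\theta\ell^2)^{1/(2-\alpha)},\qquad A=(h/\ell)^2=\theta h^\alpha,\qquad \tau=\theta\ell^{\alpha-1/2}h .
\]
Note that $h^2\le A\le h\le\ell^2$. Put $m=2/(2-\alpha)$. Cell $j$ is the strip $(j-1)\ell\le x\le j\ell$, with coordinates $X=x/\ell-j+1$ and $Y=y/h$. Fix the following profiles.
\begin{itemize}
\item $\omega:[0,1]\to[0,1]$ vanishes near $0$ and $1$ and equals $1$ on $[\frac13,\frac23]$.
\item $b\ge0$ is supported in $[\frac13,\frac23]$ and has integral $1$.
\item $H$ is supported in $[-2,2]$, with $H(\pm1)=1$ and $1-H(Y)\ge c\min\{1,(|Y|-1)^2\}$.
\item $\phi$ satisfies $0\le\phi\le1=\phi(0)$, and $\phi(Z)=0$ for $Z^2\ge g_0/12$.
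\item $G$ is $|Y|^{1+\alpha/2}/(1+\alpha/2)$ times a cutoff that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$.
\end{itemize}
We take $\omega,b,H,\phi$ and the cutoff to be $C^5$ and piecewise polynomial with rational data.

The current of member $i$ is $\bv_i=(\partial_y\psi_i,-\partial_x\psi_i)$, where $\psi_i=\psi^{\rm sw}+\psi_i^{\rm wr}+\psi_i^{\rm rd}$. It is divergence-free. Each of the three parts is zero outside the cells named below. The \emph{switch} part occupies cells $1,\dots,N$ in Example~1 and cells $1,\dots,2N$ in Example~2:
\[
\psi^{\rm sw}=\int_0^y\Big(-W_x-\tfrac12W_y^2+A\,b(X)H(Y)\Big)dy,\qquad W=mA\ell\,\omega'(X)G(Y).
\]
The \emph{writing} part occupies the cells $j\le N$:
\[
\psi_i^{\rm wr}=\theta\ell^{1+\alpha}a_{ij}\,b(X)\big(1-\cos(y/\ell)\big).
\]
The \emph{reading} part occupies the cells $N+k$, $1\le k\le N$. With $s_i(x,t)=x-t-A+\tau Z_i(0)$, it is
\[
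\psi_i^{\rm rd}=
\begin{cases}
\theta\tau^{1+\alpha}\,b(x-1)\,\phi(s_i/\tau)\sin(y/\tau)&\text{in Example 1},\\[2pt]
-\frac2\pi Ah\,\chi_k(i)\,b(X)\sin(s_i/h)\cos(\pi Y/2)&\text{in Example 2}.
\end{cases}
\]

The functions $G$ and $(G')^2$ are Lipschitz and, for $\alpha>1$, have derivatives that are H\"older of order $\alpha-1$. In every term of $\bv_i$, the amplitude is at most $C\theta$ times the $\alpha$-th power of the smallest length scale in that term. The pieces join smoothly at cell boundaries. Hence $\bv_i\in\cV_\alpha$ when $\theta$ is small. The values of $\bv_i$ can be computed in time polynomial in $N$ and in the number of digits. Writing superscripts $(1),(2)$ for components, we also have
\begin{equation}\label{eq:sizes}
\begin{gathered}
|\bv^{\rm sw}|+|\bv_i^{\rm rd}|\le CA,\qquad |v^{{\rm sw},(2)}|\le CA^{3/2},\\
|\bv_i^{\rm wr}|\le C\theta\min\{\ell,|y|\},\qquad |v_i^{{\rm wr},(2)}|\le C\theta y^2/\ell .
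\end{gathered}
\end{equation}

\subsection{The First Half of the Trip}

A \emph{standard path} is a graph with $y=\pm h\,\omega(X)^m$ in each switch cell and $y=0$ elsewhere. Its signs in the first $N$ cells form a vector $\sigma$. Since $m\alpha/2=m-1$, a standard path satisfies $y'=W_y$. Call a graph $y(x)$ from $\bx_S$ to $\bx_E$ \emph{flat} if $|y'|\le1$ and $\int_0^2y'^2\le C_3A$. Standard paths are flat if the constant $C_3$ and $N$ are large. We parametrize graphs by $x$. Expanding $f$ in \eqref{eq:clock} gives, for $|y'|\le1$,
\begin{equation}\label{eq:expand}
T_i'=\sqrt{1+y'^2}-v_i^{(1)}-v_i^{(2)}y'+O(|\bv_i|^2).
\end{equation}

\begin{proposition}\label{prop:flat}
If $C_3$ is large, $\theta$ is small and $N$ is large, the optimal path of Proposition~\ref{prop:EL} is flat.
\end{proposition}

\begin{proof}
All currents are $O(\ell)$, so the path has length at most $2+C\ell$. Its unit tangent $\be$ therefore satisfies $\int|\be-(1,0)|^2\le C\ell$, the integral being taken in arclength. The curvature is bounded, so $\be\to(1,0)$ uniformly, and the path is a graph with $|y'|\le1$.

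Average \eqref{eq:expand} over the ensemble. The writing current is steady and has mean zero, so it drops out of the linear terms. By \eqref{eq:sizes},
\[
u\ge2+\tfrac13\int y'^2-CA-C\theta^2\sup y^2 .
\]
The straight path gives $u\le2+CA$, and $\sup y^2\le2\int y'^2$. The claim follows.
\end{proof}

For a flat path, view $Y$ as a function of $X$ in each switch cell $j$, and define
\[
e_j=\int_0^1\Big[\big(Y_X-m\omega'G'(Y)\big)^2+b\,\big(1-H(Y)\big)\Big]dX,\qquad
\xi_j=\int_0^1b\,\frac\ell h\sin\frac{hY}\ell\,dX .
\]
Put $e=\sum_{j\le N}e_j$ and $\xi=(\xi_1,\dots,\xi_N)$. The \emph{lead} of member $i$ is $S_i(x)=s_i(x,T_i(x))$. By \eqref{eq:moments}, the mean time of the path is
\begin{equation}\label{eq:lead}
\av{T(2)}=2-A-\av{S(2)} .
\end{equation}

\begin{proposition}\label{prop:write}
If $\theta$ is small and $N$ is large, every flat path has the following properties.
\begin{enumerate}
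\item[(a)] For $j\le N$, we have $|\xi_j|\le3+e$. If $e_j\le c$, then $\big||\xi_j|-1\big|\le C(\sqrt{e_j}+A)$.
\item[(b)] For every member, $\ \tau Z_i(\xi)-CA\le S_i(1)\le\tau Z_i(\xi)-cA\ell e+Ch^2$.
\item[(c)] If the path is standard, then $S_i(1)=\tau Z_i(\sigma)+O(h^2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Consider a subinterval of $0\le x\le1$ that starts at $|Y|=2$ and on which $|Y|\ge2$. Let its length be $k\ell$, so that $k\le N$. There $G'=H=0$. Each complete cell in the interval contributes at least $1$ to $e$, so $k\le e+2$. By the Cauchy-Schwarz inequality, $(|Y|-2)^2\le ke$ on the interval. Hence
\begin{equation}\label{eq:height}
\sup_{x\le1}|Y|\le3+e,\qquad \sup_{x\le1}y^2\le8h^2+2h^2Ne=8h^2+2A\ell e .
\end{equation}
This bounds $\xi_j$. On the middle third of cell $j$, the function $Y$ varies by at most $\sqrt{e_j}$, and $1-H(Y)\le e_j$ at some point. If $e_j$ is small, $Y$ is therefore within $C\sqrt{e_j}$ of one of the values $\pm1$ on that third. This proves (a).

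Let $I$ be $[0,1]$ or, in Example~2, $[1,2]$. As $W$ vanishes at cell boundaries, $\int_IW_x\,dx=-\int_IW_yy'\,dx$ along the path. Thus
\begin{equation}\label{eq:switch}
\begin{gathered}
\int_I\Big(\sqrt{1+y'^2}-v^{{\rm sw},(1)}\Big)dx=1-A+\cE_I,\\
\cE_I=\int_I\Big[\sqrt{1+y'^2}-1-W_yy'+\tfrac12W_y^2+Ab\,(1-H)\Big]dx .
\end{gathered}
\end{equation}
The function $\sqrt{1+p^2}$ is strongly convex on $[-1,1]$. Expanding it about $p=W_y=O(\sqrt A)$ shows that the first four terms in the bracket sum to at least $c(y'-W_y)^2-CA^2$. Also $y'-W_y=\sqrt A\,(Y_X-m\omega'G')$. Therefore
\begin{equation}\label{eq:excess}
cA\ell\sum_{\text{cells in }I}e_j-CA^2\le\cE_I\le CA,\qquad \cE_I=O(A^2)\ \text{ for a standard path}.
\end{equation}
The writing current contributes
\[
\int_0^1v_i^{{\rm wr},(1)}dx=\theta\ell^\alpha h\sum_ja_{ij}\xi_j=\tau\big(Z_i(\xi)-Z_i(0)\big).
\]
By \eqref{eq:sizes} and $\int|y'|\le C\sqrt A\le C\ell$, the last two terms of \eqref{eq:expand} contribute $O(A^2+\theta\sup_{x\le1}y^2)$ on $[0,1]$. With \eqref{eq:height}, we obtain
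\[
S_i(1)=\tau Z_i(\xi)-\cE_{[0,1]}+O(h^2+\theta A\ell e).
\]
For small $\theta$, \eqref{eq:excess} now gives (b). A standard path has $e=0$ and $\xi_j=\sigma_j+O(A)$. Since $\tau\sqrt N A\le h^2$, this gives (c).
\end{proof}

\subsection{Example 1: Riding an Eddy, $1\le\alpha\le3/2$}

Put $\epsilon_0=\theta\tau^\alpha$. Then $\epsilon_0/\tau\le\theta$ and $\epsilon_0=o(A)$. Also $h^2=o(\epsilon_0)$, because $\alpha(\alpha-\frac12)<2$.

\begin{proposition}\label{prop:ex1}
If the formula is satisfiable, some standard path has $\av{S(2)}\ge\epsilon_0(1-C\theta-o(1))$. Otherwise, every flat path has $\av{S(2)}\le\epsilon_0(\frac{11}{12}+C\theta+o(1))$.
\end{proposition}

\begin{proof}
On $[1,2]$, \eqref{eq:expand} gives
\begin{equation}\label{eq:ride}
S_i'\le\epsilon_0\,b(x-1)\,\phi(S_i/\tau)+C\epsilon_0(|y'|+\epsilon_0).
\end{equation}
Along $y=0$, equality holds up to $O(\epsilon_0^2)$. For a flat path, the last term has integral $o(\epsilon_0)$. Without that term, the right side is $C\theta$-Lipschitz in $S_i$, and the solution of the corresponding equation that starts at $\tau Z$ ends at $\tau Z+\epsilon_0(\phi(Z)+O(\theta))$.

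If the formula is satisfiable, choose $\sigma$ at which all forms vanish. Then $Z_i(\sigma)=0$ for every $i$, and Proposition~\ref{prop:write}(c) gives the first claim.

Now let the formula be unsatisfiable. Scalar comparison, Proposition~\ref{prop:write}(b) and $\av Z=0$ give
\begin{equation}\label{eq:ex1}
\av{S(2)}\le\epsilon_0\big(\av{\phi(Z(\xi))}+C\theta+o(1)\big).
\end{equation}
We may assume $\av{S(2)}>0$. Then \eqref{eq:ride} and Proposition~\ref{prop:write}(b) imply $cA\ell e\le2\epsilon_0$, so $e=o(N)$. Let $\sigma_j\in\{\pm1\}$ be the sign of $\xi_j$. By Proposition~\ref{prop:write}(a), $|\xi_j-\sigma_j|\le1/5$ for all but $o(N)$ indices, and these indices occur in $o(N)$ forms. Hence at least $g_0M-o(N)$ forms satisfy $|q_k(\xi)|\ge1$, and $\av{Z^2}\ge g_0/6$. By \eqref{eq:moments} and the Paley-Zygmund inequality, at least $1/12$ of the members have $Z_i^2\ge\av{Z^2}/2\ge g_0/12$. Thus $\av{\phi(Z)}\le11/12$, and \eqref{eq:ex1} gives the second claim.
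\end{proof}

\subsection{Example 2: A Second Row of Choices, $3/2<\alpha<2$}

Put $\epsilon_0=A\ell^{1/2}\tau/h=\theta A\ell^\alpha$. Then $\epsilon_0=o(A\ell)$ and $h^2=A\ell^2=o(\epsilon_0)$.

\begin{proposition}\label{prop:ex2}
If the formula is satisfiable, some standard path has $\av{S(2)}=A+\epsilon_0(\frac85+o(1))$. Otherwise, every flat path has $\av{S(2)}\le A+\epsilon_0(\frac{8-4g_0}5+o(1))$.
\end{proposition}

\begin{proof}
Consider a flat path. On $[1,2]$ we have $|S_i'|\le y'^2+CA$. So Proposition~\ref{prop:write}(b) gives $S_i=\tau Z_i(\xi)+O(A)$ on this interval. Let $\tilde\xi_k\in[-1,1]$ be the integral of $b\sin(\pi Y/2)\,dX$ over cell $N+k$, and put
\[
\Gamma_i=A\ell\,\sin\big(\tau Z_i(\xi)/h\big)\sum_k\chi_k(i)\,\tilde\xi_k .
\]
Then $\int_1^2v_i^{{\rm rd},(1)}dx=\Gamma_i+O(A^2/h)$. The last two terms of \eqref{eq:expand} contribute $O(A^{3/2})$. Both errors are $O(h^2)$, because $h\le\ell^4$. By \eqref{eq:switch},
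\begin{equation}\label{eq:ex2}
S_i(2)=S_i(1)+A-\cE_{[1,2]}+\Gamma_i+O(h^2).
\end{equation}

Suppose that $\max_j|\xi_j-\sigma_j|=o(1)$ for a sign vector $\sigma$. Then $|\tau Z_i(\xi)/h|\le C\ell^{\alpha-1}$, so the sine equals its argument times $1+o(1)$, uniformly in $i$. The $\chi_k$ are orthonormal, and $\|\sum_k\chi_k\tilde\xi_k\|\le\sqrt N$. Bounding the error by the Cauchy-Schwarz inequality, we find
\begin{equation}\label{eq:bilinear}
\av\Gamma=\epsilon_0\Big(\frac1N\sum_kq_k(\sigma)\,\tilde\xi_k+o(1)\Big).
\end{equation}

If the formula is satisfiable, take the standard path whose first $N$ signs form a satisfying assignment and whose sign in cell $N+k$ is that of $q_k(\sigma)$ (either sign if $q_k(\sigma)=0$). The sum in \eqref{eq:bilinear} is then $8M$. The first claim follows from \eqref{eq:ex2}, \eqref{eq:excess} and Proposition~\ref{prop:write}(c).

Now let the formula be unsatisfiable. By \eqref{eq:ex2}, \eqref{eq:excess} and Proposition~\ref{prop:write}(b),
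\[
\av{S(2)}\le A-cA\ell e+\av\Gamma+Ch^2 .
\]
The Cauchy-Schwarz inequality and Proposition~\ref{prop:write}(a) give $\av\Gamma\le\epsilon_0\|Z(\xi)\|\le C\epsilon_0(1+e)$. We may assume $\av{S(2)}>A$. Since $\epsilon_0=o(A\ell)$, it follows that $e=o(1)$. By Proposition~\ref{prop:write}(a), \eqref{eq:bilinear} applies. Its sum is at most $(8-4g_0)M$, which gives the second claim.
\end{proof}

\subsection{The Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $\theta$ sufficiently small. By Proposition~\ref{prop:flat}, \eqref{eq:lead}, and Propositions~\ref{prop:ex1} and~\ref{prop:ex2}, the values of $u$ for satisfiable and unsatisfiable formulas lie on opposite sides of an explicit interval of length $c\epsilon_0$, once $N$ is large. In both examples, $\epsilon_0$ is a fixed multiple of $N^{-1/\beta}$. So computing $u$ to an accuracy $\epsilon$ of order $N^{-1/\beta}$ decides satisfiability.

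The ensemble has $n\le(2N)^4$ members, and its currents can be evaluated in polynomial time. A cost polynomial in $n$ and $1/\epsilon$ would therefore imply $\mathrm P=\mathrm{NP}$. A cost as in (b), where we may assume $\beta'>0$, would decide satisfiability in time $\exp(O(N^{\beta'/\beta}))$. Since $N\le M_0(\log M_0)^{O(1)}$, this time is $2^{o(M_0)}$, contrary to ETH.
\end{proof}

\section{Conclusion}\label{sec:5}

We have shown that, for planar currents in $\cV_\alpha$, the mean-time problem can be solved globally at a cost linear in the ensemble size, up to logarithms. When the current gradients are Lipschitz, a bounded number of waypoints determines the optimal path, and the cost is polynomial in the accuracy. For rougher currents, a path can store many independent choices in the clocks of the members. The cost then grows like $\exp(\epsilon^{-\beta(\alpha)+o(1)})$, and under ETH this exponent cannot be improved by any algorithm polynomial in $n$.

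Several questions remain. Our constants grow with $K$, which is measured in units of the trip length, so missions that cross many eddies need a separate analysis. Obstacles and currents faster than the vehicle are excluded, because the waypoint iteration relies on the optimality system \eqref{eq:K}. Finally, the hard ensembles are highly structured, and it would be useful to know how many paths the weighted sweep retains on operational forecasts.

\end{document}
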